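\documentclass[11pt,fleqn]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\cid}{\stackrel{d}{\longrightarrow}}
\newcommand{\cip}{\stackrel{p}{\longrightarrow}}
\newcommand{\asc}{\stackrel{a.s.}{\longrightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[The spatial sign covariance matrix: a short proof]
{A short proof of the limit theorems for the spatial sign covariance matrix
with unknown location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The theorems of D\"urre, Vogel and Tyler on the consistency and asymptotic
normality of the spatial sign covariance matrix with estimated location are
derived from one scale invariant Taylor estimate. The argument also weakens their
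assumptions. Two examples show the sharpness of the new conditions on the mass
near the location.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The \emph{spatial sign} $s$ maps a vector of $\R^p$, $p \ge 2$, to its direction.
With $|\cdot|$ the Euclidean norm, $s(x) = x/|x|$ unless $x = 0$, in which case
$s(x) = 0$. Let $X, X_1, X_2, \ldots$ be independent random $p$-vectors with common
law $F$. The population and sample \emph{spatial sign covariance matrices (SSCM)}
at a location $t \in \R^p$ are
\[
  S(F,t) = E\left\{ s(X-t)s(X-t)^T \right\}, \qquad
  S_n(t) = \frac1n \sum_{i=1}^n s(X_i-t)s(X_i-t)^T .
\]
The name goes back to \citet{Visuri2000}, and the best known application is robust
principal component analysis \citep{Locantore1999,Marden1999}.

For fixed $t$, the matrix $S_n(t)$ is an average of bounded i.i.d.\ terms. Hence
\begin{equation} \label{eq:known}
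  S_n(t) \asc S(F,t), \qquad
  \sqrt{n}\, \vc\{ S_n(t) - S(F,t) \} \cid N_{p^2}(0,W),
\end{equation}
where $\vc$ stacks the columns of a matrix and
$W = \Var[\vc\{s(X-t)s(X-t)^T\}]$. In practice one has to work with $S_n(t_n)$,
where $t_n$ estimates $t$. The difficulty in passing from $t$ to $t_n$ is that $s$
is discontinuous at the origin and has unbounded derivatives near it.

\citet*{DVT2014} proved three limit theorems for $S_n(t_n)$: one on consistency,
and two on asymptotic normality, with and without a symmetry condition. For
consistency, they partition $\R^p$ into two random regions depending on $t_n$ and
treat the observations in each separately. For normality, they apply an algebraic
identity twice and arrive at ten sums, seven of which are controlled by
Marcinkiewicz's strong law under the condition $E|X-t|^{-3/2} < \infty$. A further
lemma, which uses fourth moments of $t_n$, bounds the number of ties $X_i = t_n$.
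The partition and the exponent $3/2$ recur in the work of \citet{DV2016} on
marginally standardized data and in the extension to Hilbert spaces by
\citet{Boente2019}. The latter authors already replace the fourth moment condition
by $\sqrt{n}(t_n - t) = O_P(1)$.

The aim of this note is to prove all three theorems by one short argument. The
function $s(x)s(x)^T$ is bounded and does not change when $x$ is rescaled. Its
Taylor remainders at $x$ with increment $-u$ can therefore be bounded in terms of
the single ratio $|u|/|x|$, for \emph{every} $u$, including $u = x$. We insert
$x = X_i - t$ and $u = t_n - t$, average over $i$, and apply the ordinary law of
large numbers. The partition, the ten sums, Marcinkiewicz's law and the lemma on
ties are all avoided. Moreover, consistency then needs no moment condition, and
for normality the exponent $3/2$ drops to $1$.

The two ingredients have precedents. Remainder bounds for $|x|$ and $s(x)$ in
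powers of $|u|/|x|$ are standard in the theory of the spatial median; see
\citet{Bai1990}, \citet{Arcones1998}, \citet[Ch.~6]{Oja2010} and
\citet{Mottonen2010}. The last of these papers also obtains weak consistency of
the SSCM at the spatial median under a bounded density. \citet{Romon2022} uses
truncated bounds of this type to treat geometric quantiles under a first inverse
moment. Our averaging step, Lemma~\ref{lem:lln}, is a monotone version of the
familiar law of large numbers with an estimated parameter
\citep[Lemma~4.3]{Newey1994}, of which the weak half of Theorem~\ref{th:cons} is
also an instance. The contribution here is the observation that these devices,
applied directly to $s(x)s(x)^T$, give all three theorems. None of the cited
results is used in the proofs.

Section~\ref{sec:asym} states the theorems and compares them with the original
versions. Section~\ref{sec:ex} gives two examples on the sharpness of the
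conditions. The proofs of the theorems are in the appendix.

\section{Asymptotic theory}
\label{sec:asym}

Throughout, $(t_n)$ is a sequence of random $p$-vectors, which may depend on the
observations in any way. The theorems are numbered as in \citet{DVT2014}. We begin
with consistency.

\begin{theorem} \label{th:cons}
If
\begin{enumerate}[(I)]
\item $P(X = t) = 0$, and
\item $t_n \asc t$,
\end{enumerate}
then $S_n(t_n) \asc S(F,t)$. If (II) is relaxed to $t_n \cip t$, then
$S_n(t_n) \cip S(F,t)$.
\end{theorem}

The original theorem assumes $E|X-t|^{-1/(1+\alpha)} < \infty$ for some
$\alpha \ge 0$, which forces $P(X=t) = 0$. For strong consistency it further
assumes $n^\alpha |t_n - t| \le T_n$, where $T_n$ converges almost surely, with
limit $0$ if $\alpha = 0$. This gives $t_n \asc t$. For weak consistency it assumes
that $n^\alpha|t_n - t|$ is $O_P(1)$ if $\alpha > 0$ and $o_P(1)$ if $\alpha = 0$,
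which gives $t_n \cip t$. Thus Theorem~\ref{th:cons} contains the original theorem
for every $\alpha$.

Under a symmetry condition, estimating the location leaves the limit law
in~\eqref{eq:known} unchanged. Superscripts denote the components of a vector.

\begin{theorem} \label{th:an1}
If
\begin{enumerate}[(I)]
\item $\sqrt{n}(t_n - t) = O_P(1)$,
\item $E|X-t|^{-1} < \infty$, and
\item $E\left\{ \frac{X-t}{|X-t|^2} \right\} = 0$ and
 $E\left\{ \frac{(X-t)^{(i)}(X-t)^{(j)}(X-t)^{(k)}}{|X-t|^4} \right\} = 0$
 for all $1 \le i,j,k \le p$,
\end{enumerate}
then
\[
  \sqrt{n}\, \vc\{ S_n(t_n) - S(F,t) \} \cid N_{p^2}(0,W).
\]
\end{theorem}

In general, the location estimator contributes to the limit. To describe its
contribution, we introduce for $x \neq 0$ the $p^2 \times p$ matrix
\begin{equation} \label{eq:b}
  b(x) = \frac{2\,(x \otimes x)\,x^T}{|x|^4}
       - \frac{x \otimes I_p + I_p \otimes x}{|x|^2},
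\end{equation}
where $\otimes$ is the Kronecker product and $I_p$ the identity matrix.

\begin{theorem} \label{th:an2}
If
\begin{enumerate}[(I)]
\item $E|X-t|^{-1} < \infty$, and
\item $\displaystyle \xi_n = \sqrt{n}
  \begin{pmatrix} t_n - t \\ \vc\{S_n(t) - S(F,t)\} \end{pmatrix}
  \cid N_{p+p^2}(0,\Xi)$ for some covariance matrix $\Xi$,
\end{enumerate}
then, with $B = E\{b(X-t)\}$ and $A = (B, I_{p^2})$,
\[
  \sqrt{n}\, \vc\{ S_n(t_n) - S(F,t) \} \cid N_{p^2}(0, A \Xi A^T).
\]
\end{theorem}

We add three remarks.
\begin{enumerate}[(I)]
\item
The original versions of Theorems~\ref{th:an1} and~\ref{th:an2} have the same
conclusions, the same symmetry condition and the same joint convergence condition.
Their other assumptions are $E|t_n - t|^4 = O(n^{-2})$ and
$E|X-t|^{-3/2} < \infty$. These imply $\sqrt{n}(t_n-t) = O_P(1)$ and
$E|X-t|^{-1} < \infty$ by the inequalities of Markov and Jensen. So both original
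theorems are contained in the ones above.

\item
The proof rests on a linearization that needs no rate of convergence. If
$E|X-t|^{-1} < \infty$ and $t_n \cip t$, then
\begin{equation} \label{eq:lin}
  \vc\{ S_n(t_n) - S_n(t) \} = B\,(t_n - t) + |t_n - t|\, o_P(1).
\end{equation}

\item
The lemma on ties \citep[Lemma~4]{DVT2014} now becomes a corollary. Let $n^*$ be
the number of $i \le n$ with $X_i \neq t_n$, so that $\tr S_n(t_n) = n^*/n$. Taking
traces in Theorem~\ref{th:cons} gives $n^*/n \to 1$ in the respective mode of
convergence. Since $(\vc I_p)^T b(x) = 0$, taking traces in~\eqref{eq:lin} gives
$(n - n^*)/\sqrt{n} \cip 0$ in the setting of Theorem~\ref{th:an1}
or~\ref{th:an2}. The normalized estimator $(n/n^*) S_n(t_n)$, defined as $0$ if
$n^* = 0$, differs from $S_n(t_n)$ by at most $1 - n^*/n$ in each entry. It
therefore satisfies all three theorems as well.
\end{enumerate}

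\section{Examples}
\label{sec:ex}

The following examples concern the conditions on the mass of $F$ near $t$. They
are not needed for the proofs.

\subsection{An atom at the location}
Suppose that $P(X = t) = q > 0$. As $F$ has at most countably many atoms, there
are nonrandom points $t_n \to t$ none of which is an atom. Then $\tr S_n(t_n) = 1$
almost surely, whereas $\tr S(F,t) = 1-q$. Condition (I) of Theorem~\ref{th:cons}
is thus necessary and sufficient for $S_n(t_n)$ to be consistent for every
consistent sequence $(t_n)$.

\subsection{A singular density}
In their simulations, \citet[Section~3.2]{DVT2014} use spherical distributions
about $t = 0$ with $P(|X| \le r) = r^{2\gamma}$ for $0 \le r \le 1$. Here
$E|X|^{-\beta}$ is finite exactly when $\beta < 2\gamma$. So
Theorem~\ref{th:cons} applies for all $\gamma > 0$, and Theorem~\ref{th:an1} for
$\gamma > 1/2$, where its original version requires $\gamma > 3/4$. We show that
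the conclusion of Theorem~\ref{th:an1} can fail at $\gamma = 1/2$.

Let $p = 2$ and identify $\R^2$ with $\mathbb{C}$. Then $X = RU$, where $R$ and $U$
are independent and uniform on $(0,1)$ and on the unit circle, respectively. The
first diagonal entry of $s(x)s(x)^T$ minus the second is
$d(x) = \operatorname{Re}(x/\bar{x})$. For $0 < h \le 1$ and $\rho = R/h$,
\[
  \frac{X - h}{\bar{X} - h} =
  \begin{cases}
    (1 - \rho U) \sum_{j \ge 0} \rho^j U^{-j}, & \rho < 1, \\[.5ex]
    (U^2 - U/\rho) \sum_{j \ge 0} \rho^{-j} U^{j}, & \rho > 1 .
  \end{cases}
\]
Nonzero integer powers of $U$ have mean zero. The conditional expectation given
$R$ is therefore $1 - \rho^2$ in the first case and $0$ in the second, and
\[
  E\, d(X-h) = \int_0^h \left(1 - r^2/h^2\right) dr = 2h/3 .
\]
Also, $d(X) = \operatorname{Re}(U^2)$ has mean $0$ and variance $1/2$. Take
$t_n = n^{-1/2}$ on the real axis. Then
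$n^{-1/2}\sum_{i=1}^n \{ d(X_i - t_n) - d(X_i) \}$ has mean $2/3$. Its variance is
at most $E|d(X - t_n) - d(X)|^2$, which tends to $0$ by bounded convergence. Hence
\[
  \sqrt{n}\,\{ S_n(t_n)_{11} - S_n(t_n)_{22} \} \cid N(2/3,\, 1/2),
\]
while the limit with known location is $N(0,1/2)$. So even under spherical
symmetry, the exponent $1$ in $E|X-t|^{-1} < \infty$ cannot be replaced by a
smaller one.

\appendix
\section{Proofs}

After a translation we may assume $t = 0$. Each theorem's assumptions imply
$P(X = 0) = 0$, so almost surely no $X_i$ is zero. We write $\|\cdot\|$ for the
Frobenius norm and put $z(x) = \vc\{ s(x)s(x)^T \}$. Then $|z| \le 1$ on all of
$\R^p$. Away from the origin, $z(x) = (x \otimes x)/|x|^2$ is smooth, and by the
quotient rule its Jacobian is $-b(x)$, with $b$ as in~\eqref{eq:b}. Since
$|x \otimes u| = |x|\,|u|$, we have $|b(x)u| \le 4|u|/|x|$.

\begin{lemma} \label{lem:taylor}
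There is a constant $C$ such that, for all $x \neq 0$ and all $u \in \R^p$, with
$r = |u|/|x|$,
\begin{align}
  |z(x-u) - z(x)|         & \le C \min(1,r),     \label{eq:T0} \\
  |z(x-u) - z(x) - b(x)u| & \le C\, r \min(1,r). \label{eq:T1}
\end{align}
\end{lemma}

\begin{proof}
Neither side changes when $x$ and $u$ are multiplied by the same positive number,
so let $|x| = 1$ and $r = |u|$. If $r \le 1/2$, the segment from $x$ to $x-u$ lies
in the compact shell $\{ y : 1/2 \le |y| \le 3/2 \}$. The first and second
derivatives of $z$ are bounded there, and Taylor's theorem gives both inequalities.
If $r > 1/2$, the left-hand sides are at most $2$ and $2 + 4r \le 8r$,
respectively, while $\min(1,r) \ge 1/2$. In this case any $C \ge 16$ will do.
\end{proof}

Averaging these bounds over the sample leads to the quantities
\[
  M_{k,n}(\delta) = \frac1n \sum_{i=1}^n \frac{1}{|X_i|^{k}}
     \min\left( 1, \frac{\delta}{|X_i|} \right),
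  \qquad k \in \{0,1\}, \quad \delta \ge 0 .
\]

\begin{lemma} \label{lem:lln}
Let $P(X=0) = 0$ and $E|X|^{-k} < \infty$. If $t_n \to 0$ almost surely or in
probability, then $M_{k,n}(|t_n|) \to 0$ in the same sense.
\end{lemma}

\begin{proof}
Given $\varepsilon > 0$, dominated convergence provides a $\delta > 0$ with
$E\,M_{k,1}(\delta) < \varepsilon$. As $M_{k,n}$ is nondecreasing,
\[
  \{ M_{k,n}(|t_n|) > \varepsilon \} \ \subset \
  \{ |t_n| > \delta \} \cup \{ M_{k,n}(\delta) > \varepsilon \}.
\]
By the strong law of large numbers, the last event almost surely occurs for only
finitely many $n$. In particular, its probability tends to $0$. Both assertions
follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cons}]
Averaging~\eqref{eq:T0} with $x = X_i$ and $u = t_n$ gives
\[
  \| S_n(t_n) - S_n(0) \| \le C\, M_{0,n}(|t_n|).
\]
Now apply~\eqref{eq:known} and Lemma~\ref{lem:lln} with $k = 0$, for which the
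moment condition is automatic.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:an1} and~\ref{th:an2}]
Since $E|X|^{-1} < \infty$, the matrix $b(X)$ is integrable, and
$B_n = n^{-1}\sum_{i=1}^n b(X_i) \asc B$. Averaging~\eqref{eq:T1} with $x = X_i$
and $u = t_n$ gives
\[
  \big| \vc\{ S_n(t_n) - S_n(0) \} - B\,t_n \big|
  \ \le \ |t_n| \, \big\{ C\, M_{1,n}(|t_n|) + \| B_n - B \| \big\}.
\]
By Lemma~\ref{lem:lln} with $k = 1$, the last factor is $o_P(1)$ whenever
$t_n \cip 0$. This proves~\eqref{eq:lin}. In both theorems
$\sqrt{n}\,t_n = O_P(1)$, and so
\[
  \sqrt{n}\, \vc\{ S_n(t_n) - S(F,0) \}
  = B \sqrt{n}\, t_n + \sqrt{n}\, \vc\{ S_n(0) - S(F,0) \} + o_P(1).
\]
In Theorem~\ref{th:an1}, condition (III) gives $B = 0$, and the claim follows
from~\eqref{eq:known} and Slutsky's lemma. In Theorem~\ref{th:an2}, the right-hand
side is $A\xi_n + o_P(1)$, which converges in distribution to
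$N_{p^2}(0, A \Xi A^T)$.
\end{proof}

Lemma~\ref{lem:lln} is needed only to reach the weaker assumptions. For
$0 < \beta \le 1$ we have $\min(1,r) \le r^\beta$, and hence
\[
  M_{k,n}(|t_n|) \le |t_n|^\beta \cdot \frac1n \sum_{i=1}^n |X_i|^{-k-\beta}.
\]
Under the assumptions of \citet{DVT2014}, take $\beta = 1/(1+\alpha)$ for $k = 0$
and $\beta = 1/2$ for $k = 1$. The average on the right then has a finite almost
sure limit, and this one inequality replaces the lemma.

\end{document}
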